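\documentclass{amsart}
\usepackage{amsmath,amssymb,enumerate}
\newtheorem{theorem}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{example}{Example}

\begin{document}

\title[Sharp comparisons of Gompertz--Makeham maxima]{Sharp limits for the stochastic comparison of largest order statistics from the Gompertz--Makeham distribution}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We compare parallel systems of independent Gompertz--Makeham components that share the rate of ageing $\beta$ and the Makeham term $\lambda>0$. Majorization of the initial mortalities is known to give the usual stochastic order. We show that it never gives the reversed hazard rate order, unless the two systems are identical. For a homogeneous system and a heterogeneous one we find an explicit threshold that is necessary for this order. Outside an explicit exceptional set of parameters, the threshold is also sufficient, even for the likelihood ratio order. At every point of the exceptional set we construct systems for which the threshold is insufficient, and systems for which the two orders differ. The exceptional set is met exactly when $\beta<\lambda<3\beta$.
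\end{abstract}

\maketitle

MSC 60E15, 62N05, 90B25

\section{Introduction}

A parallel system works until its last component fails. If the component lifetimes are $X_1,\ldots,X_n$, the system lifetime is therefore the largest order statistic $X_{n:n}$. In actuarial terms this is the last-survivor lifetime of a group. Heterogeneity among the components tends to lengthen it, and one would like to know the strongest stochastic order in which this is true.

We study the question for the Gompertz--Makeham distribution $GM(\alpha,\beta,\lambda)$, whose distribution function is
\[
1-\exp\Big(-\lambda x-\frac{\alpha}{\beta}(e^{\beta x}-1)\Big),\qquad x>0,\quad \alpha,\beta,\lambda>0 .
\]
Its hazard rate is $\lambda+\alpha e^{\beta x}$. Here $\alpha$ is the initial mortality, $\beta$ is the rate of ageing and $\lambda$ is the age-independent Makeham term. The limiting case $\lambda=0$ is the Gompertz distribution. For fixed $\beta$ the Gompertz family has proportional hazards, so it inherits the theory of exponential components.

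For exponential components, Dykstra et al.~\cite{DKR} showed that majorization of the rates gives the reversed hazard rate order of the maxima. Khaledi and Kochar \cite{KK} compared a heterogeneous system with a homogeneous one, and obtained the hazard rate order when the common rate is the geometric mean. Kochar and Xu \cite{KX} obtained the likelihood ratio order at the arithmetic mean. Mao and Hu \cite{MH} gave equivalent forms: the homogeneous system is smaller in the reversed hazard rate order if and only if it is smaller in the likelihood ratio order, and this happens exactly when its rate is at least the arithmetic mean. Zhao and Balakrishnan \cite{ZB} gave characterizations for two components, and Fang and Balakrishnan \cite{FB} treated Weibull components.

For $\lambda>0$ less is known. Datta and Gupta \cite[Theorem 10]{DG} proved that, for independent $X_i\sim GM(\alpha_i,\beta,\lambda)$ and independent $Y_i\sim GM(\alpha_i^*,\beta,\lambda)$,
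\begin{equation}\label{DG}
\underline\alpha\prec^w\underline\alpha^*\ \Rightarrow\ X_{n:n}\le_{st}Y_{n:n}.
\end{equation}
Their Theorem 4 concerns the Weibull-G family, which contains the Gompertz distribution, and there majorization gives the stronger reversed hazard rate order. This raises the question of how much the Makeham term really costs. Kundu et al.~\cite{KCB} proved usual stochastic comparisons that also allow dependence. They showed by plotting examples with unequal Makeham terms that the reversed hazard rate order can fail. Majorization comparisons for this family are also the subject of Majumder et al.~\cite{MGM}, whose full text we have not been able to consult. We know of no earlier necessary and sufficient condition for either the reversed hazard rate or the likelihood ratio order of these maxima.

Our results are expressed through the function
\begin{equation}\label{J}
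J(a)=\lambda+a+\frac{\beta\lambda}{\lambda+a}.
\end{equation}
We first show that the reversed hazard rate order fails for \emph{every} $\lambda>0$ and \emph{every} pair $\underline\alpha\prec\underline\alpha^*$ of vectors that are not permutations of each other (Theorem \ref{never}). Next, let the $X_i$ have a common parameter $\alpha$, and let some $\alpha_i^*$ differ from $\alpha$. Then $X_{n:n}\le_{rh}Y_{n:n}$ requires
\begin{equation}\label{thr}
\lambda+\alpha\ \ge\ \frac{\bar J+\sqrt{\bar J^{\,2}-4\beta\lambda}}{2},
\qquad\text{where }\ \bar J=\frac1n\sum_{i=1}^nJ(\alpha_i^*).
\end{equation}
At $\lambda=0$ this is the arithmetic mean condition of \cite{KX,MH}.

We determine exactly when this lower bound is also sufficient. Put $\mu=\lambda+\alpha$ and call $(\alpha,\beta,\lambda)$ \emph{exceptional} if
\begin{equation}\label{exc}
\beta\lambda\,(\mu^2+6\beta\mu-3\beta^2)>\mu^2(\mu^2-2\beta\mu+5\beta^2).
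\end{equation}
If the triple is not exceptional, then for every $n$ the reversed hazard rate order, the likelihood ratio order and \eqref{thr} are equivalent (Theorem \ref{main}). If it is exceptional, then for all large $n$ no two of these three statements are equivalent (Theorem \ref{fail}). Exceptional values of $\alpha$ exist precisely when $\beta<\lambda<3\beta$. So, as $\lambda$ grows, the classical equivalence of the two orders holds up to $\lambda=\beta$, is then lost, and returns at $\lambda=3\beta$.

Section 2 contains the definitions and the lemmas. Section 3 contains the comparison theorems, including a substitute for majorization and the exact threshold for the hazard rate order. The counterexamples at exceptional parameters are constructed in Section 4, and Section 5 concludes.

\section{Definitions}

Let $X$ and $Y$ have positive densities $f,g$ on $(0,\infty)$, distribution functions $F,G$ and survival functions $\overline F,\overline G$. The words increasing and decreasing are used in the weak sense. We write
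\begin{enumerate}
\item $X\le_{st}Y$ (usual stochastic order) if $\overline F\le\overline G$;
\item $X\le_{hr}Y$ (hazard rate order) if $\overline G/\overline F$ is increasing;
\item $X\le_{rh}Y$ (reversed hazard rate order) if $G/F$ is increasing, that is, if $f/F\le g/G$;
\item $X\le_{lr}Y$ (likelihood ratio order) if $g/f$ is increasing.
\end{enumerate}
The fourth order implies the second and the third, and each of these implies the first. All four are unchanged when the same smooth increasing change of time is applied to $X$ and $Y$; see \cite{SS}.

\subsection{Vector majorization}
For $\underline a,\underline b\in\mathbb R^n$ we write $\underline a\prec^w\underline b$ if, for each $k$, the sum of the $k$ smallest entries of $\underline a$ is at least the corresponding sum for $\underline b$. If in addition the totals are equal, we write $\underline a\prec\underline b$.

\begin{lem}[see {\cite[Section 3.C]{MOA}}]\label{maj}
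If $\underline a\prec^w\underline b$ and $\varphi$ is decreasing and convex, then $\sum\varphi(a_i)\le\sum\varphi(b_i)$. If $\underline a\prec\underline b$, the vectors are not permutations of each other, and $\varphi$ is strictly convex, then $\sum\varphi(a_i)<\sum\varphi(b_i)$.
\end{lem}

\subsection{Normalization and exceptional parameters}
In the time $t=e^{\beta x}-1$, the survival function of $GM(a,\beta,\lambda)$ is $(1+t)^{-\lambda/\beta}e^{-at/\beta}$. All our conditions are invariant under multiplication of all parameters by one positive constant. \emph{In the lemmas and in all proofs we therefore take $\beta=1$, use the time $t$, and write $s=1+t$.}

Expanding shows that
\begin{equation}\label{id}
\lambda(\mu^2+6\mu-3)-\mu^2(\mu^2-2\mu+5)
=4\big(\lambda(\lambda-1)-\alpha^2\big)-(\mu-1)^2(\mu^2-\lambda).
\end{equation}
The triple $(\alpha,1,\lambda)$ is exceptional exactly when this quantity is positive.

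\begin{lem}\label{region}
If $(\alpha,1,\lambda)$ is exceptional, then $1<\lambda<3$ and $\alpha<1/2$. If $1<\lambda<3$, then $(\alpha,1,\lambda)$ is exceptional for all sufficiently small $\alpha>0$.
\end{lem}

\begin{proof}
Substituting $\lambda=\mu-\alpha$ turns \eqref{exc} into
\begin{equation}\label{exc2}
\alpha(\mu^2+6\mu-3)<\mu(3-\mu)(\mu^2-1).
\end{equation}
This proves the second assertion. Suppose now that the triple is exceptional. The right side of \eqref{exc} is positive, so $\mu^2+6\mu-3>0$, and \eqref{exc2} gives $1<\mu<3$. Hence $\lambda<3$ and $\mu^2>\lambda$, and \eqref{id} gives $\lambda>1$. Finally, with $u=\mu-2\in(-1,1)$,
\[
\mu^2+6\mu-3-2\mu(3-\mu)(\mu^2-1)=1+u^2(11+10u+2u^2)>0,
\]
so \eqref{exc2} gives $\alpha<1/2$.
\end{proof}

\subsection{The reversed hazard rate of one component}
For $a>0$ put
\[
F_a(t)=1-s^{-\lambda}e^{-at},\qquad f_a=F_a',\qquad \rho_a=\frac{f_a}{F_a},
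\]
\[
\eta_a=-\frac{f_a'}{f_a}=a+\frac\lambda s+\frac{\lambda}{s(\lambda+as)} .
\]
Then $\eta_a(0)=J(a)$ and
\begin{equation}\label{ric}
\rho_a'=-\eta_a\rho_a-\rho_a^2,\qquad (1/\rho_a)'=1+\eta_a/\rho_a .
\end{equation}
Since $\eta_a>0$, both $f_a$ and $\rho_a$ are decreasing. Also $\rho_a(t)\sim as^{-\lambda}e^{-at}$ as $t\to\infty$, so
\begin{equation}\label{tail}
\rho_a(t)/\rho_b(t)\to\infty\quad\text{as }t\to\infty,\qquad\text{if }a<b.
\end{equation}
The reversed hazard rate of a parallel system of independent components is the sum of the components' reversed hazard rates.

\begin{lem}\label{exp}
The function $\rho_a(t)-1/t$ extends continuously to $\{(a,t):a>0,\ t\ge0\}$. As $t\to0$,
\[
\rho_a(t)=\frac1t-\frac{J(a)}2+\frac{K(a)+6\lambda}{12}\,t+O(t^2),
\]
where $K(a)=m^2+8\lambda/m-3\lambda^2/m^2$ and $m=\lambda+a$.
\end{lem}

\begin{proof}
The function $F_a(t)/t=\int_0^1f_a(tu)\,du$ is smooth and positive on the stated set, and its logarithmic derivative is $\rho_a-1/t$. Write $J=J(a)$ and $\eta'=\eta_a'(0)=-\lambda-2\lambda/m+\lambda^2/m^2$. The second equation in \eqref{ric} gives
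\[
1/\rho_a=t+\tfrac12Jt^2+\big(\tfrac16J^2+\tfrac13\eta'\big)t^3+O(t^4).
\]
Hence $\rho_a=1/t-J/2+(J^2-4\eta')t/12+O(t^2)$, and $J^2-4\eta'=K(a)+6\lambda$.
\end{proof}

For two distinct positive parameters $\alpha$ and $a$ we use the notation
\[
\delta=\alpha-a,\qquad \mu=\lambda+\alpha,\qquad m=\lambda+a,\qquad M=\lambda+\alpha s,\qquad N=\lambda+as,
\]
\[
D(t)=\frac{\rho_a(t)-\rho_\alpha(t)}{\delta},\qquad
\kappa(t)=\frac{\eta_\alpha(t)-\eta_a(t)}{\delta}=1-\frac{\lambda}{MN},\qquad \kappa_0=\kappa(0).
\]
Both $D$ and $\kappa$ are symmetric in $a$ and $\alpha$. The function $\kappa$ is increasing, and $\delta\kappa_0=J(\alpha)-J(a)$.

\begin{lem}\label{diff}
For all $t>0$ the following hold.
\begin{enumerate}[(a)]
\item $\min\{0,\kappa_0\}\le D(t)\le\max\{0,\kappa(t)\}$.
\item If $\lambda>1$, then $\kappa_0>0$ and
\[
\frac{\kappa_0\,t\,\rho_\alpha(t)}{2+a\kappa_0t}\le D(t)\le\frac{\kappa(t)}2 .
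\]
In particular, $\rho_a(t)$ is then strictly decreasing in $a$.
\end{enumerate}
\end{lem}

\begin{proof}
The function $\delta F_\alpha D/\rho_a=F_\alpha-f_\alpha/\rho_a$ vanishes at $0$, and by \eqref{ric} its derivative is $\delta\kappa f_\alpha/\rho_a$. Therefore
\begin{equation}\label{int}
D(t)=\int_0^t\kappa(u)\,\frac{\rho_a(t)}{\rho_a(u)}\,\frac{f_\alpha(u)}{F_\alpha(t)}\,du .
\end{equation}
The weight multiplying $\kappa(u)$ is positive, and its integral is at most $1$ because $\rho_a$ decreases. This proves (a).

Let $\lambda>1$. Then $\kappa_0>1-1/\lambda>0$, so $D>0$. If $a>\alpha$, this means that $\rho_a<\rho_\alpha$ everywhere, and so $f_\alpha/\rho_a\ge F_\alpha$. By concavity $\int_0^tF_\alpha\ge tF_\alpha(t)/2$, and \eqref{int} gives $D\ge\kappa_0t\rho_a/2$. By symmetry, whichever of $a$ and $\alpha$ is larger,
\[
D\ge\tfrac12\kappa_0t\min\{\rho_a,\rho_\alpha\}\ge\tfrac12\kappa_0t\,(\rho_\alpha-aD).
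\]
The last step uses $\rho_a=\rho_\alpha+(\alpha-a)D$. Solving for $D$ gives the lower bound.

For the upper bound, take $\alpha=b$ in \eqref{int} and let $a\to b$. We obtain
\[
-\partial_b\rho_b(t)=\frac{f_b(t)}{F_b(t)^2}\int_0^t\partial_b\eta_b(u)\,F_b(u)\,du\le\tfrac12\,\partial_b\eta_b(t).
\]
Here we used that $\partial_b\eta_b=1-\lambda/(\lambda+bs)^2$ is positive and increasing in time, and that $f_b(t)\int_0^tF_b\le\int_0^tf_bF_b=F_b(t)^2/2$. Averaging over $b$ between the two given parameters gives $D\le\kappa/2$.
\end{proof}

The next inequality is the main step. It holds at all times and for every $a>0$; only $\alpha$ is restricted.

\begin{lem}\label{key}
Suppose that $\mu^2>\lambda$ and that $(\alpha,1,\lambda)$ is not exceptional. Put
\[
c(t)=\frac{1-\lambda/M^2}{1-\lambda/\mu^2}\ge1 .
\]
Then for every $a>0$ the difference $\Delta=\rho_a-\rho_\alpha$ satisfies, for all $t>0$,
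\begin{equation}\label{keyd}
\Delta'+(\eta_\alpha+2\rho_\alpha)\Delta\ \ge\ c\,\rho_\alpha\,\big(J(\alpha)-J(a)\big)
\end{equation}
and
\begin{equation}\label{keyi}
\rho_a(t)\ \ge\ \rho_\alpha(t)+C_\alpha(t)\big(J(\alpha)-J(a)\big),
\end{equation}
where $C_\alpha(t)=f_\alpha(t)F_\alpha(t)^{-2}\int_0^tcF_\alpha>0$ does not depend on $a$.
\end{lem}

\begin{proof}
We may assume $a\ne\alpha$. By \eqref{ric}, the left side of \eqref{keyd} equals $\rho_a(\eta_\alpha-\eta_a)-\Delta^2$. Let $\Phi$ be the left side of \eqref{keyd} minus its right side. Since $\rho_a=\rho_\alpha+\delta D$, we have two expressions for it:
\begin{align}
\Phi&=\rho_\alpha\,\delta(\kappa-c\kappa_0)+\delta^2D(\kappa-D)\label{P1}\\
&=\delta\big[\rho_a(\kappa-D)+\rho_\alpha(D-c\kappa_0)\big].\label{P2}
\end{align}
From $\kappa=1-\lambda/M^2-\lambda\delta s/(M^2N)$, used at times $t$ and $0$, we get
\[
\kappa-c\kappa_0=\frac{\lambda\delta}{M^2}\left[\frac{M^2-\lambda}{(\mu^2-\lambda)m}-\frac sN\right].
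\]
Now $M^2-\lambda=s(\mu^2-\lambda)+t\big(\alpha^2s-\lambda(\lambda-1)\big)$ and $N-m=at$. Hence
\begin{equation}\label{first}
\delta(\kappa-c\kappa_0)=\frac{\lambda\delta^2t}{M^2m}\left[\frac{as}{N}+\frac{\alpha^2t}{\mu^2-\lambda}-Q\right],
\qquad Q=\frac{\lambda(\lambda-1)-\alpha^2}{\mu^2-\lambda}.
\end{equation}

\emph{Case 1: $\lambda\le1$.} Here $Q<0$, so the first term of \eqref{P1} is nonnegative. By Lemma \ref{diff}(a), the second term is nonnegative unless $D<0$ and $\kappa>D$. In that situation Lemma \ref{diff}(a) gives $\kappa_0\le D<0$. Thus $\mu m<\lambda<\mu^2$, so $\delta>0$. Also $D-c\kappa_0\ge(1-c)\kappa_0\ge0$. Now \eqref{P2} gives $\Phi\ge0$.

\emph{Case 2: $\lambda>1$.} We have $Q<1$ because $\mu>\lambda$. By \eqref{id} we also have $Q\le(\mu-1)^2/4$, because the triple is not exceptional. Put
\[
z=\frac{as}{\lambda},\qquad k=\frac{\mu\kappa_0}{2}=\frac{\mu-\lambda/m}{2}\ge\frac{\mu-1}{2}>0 .
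\]
Then $Q\le\min\{1,k^2\}$. Moreover $as/N=z/(1+z)$ and $a\kappa_0t/2=kat/\mu\le kz$. By Lemma \ref{diff}(b) and the inequality $M^2m\ge\mu^2\lambda$,
\[
D(\kappa-D)\ge\frac{\kappa_0D}{2}\ge\frac{\kappa_0^2\,t\rho_\alpha}{4(1+kz)}\ge\frac{\lambda t\rho_\alpha}{M^2m}\cdot\frac{k^2}{1+kz}.
\]
Together with \eqref{P1} and \eqref{first}, this yields
\[
\Phi\ge\frac{\lambda\delta^2t\rho_\alpha}{M^2m}\left[\frac{k^2}{1+kz}+\frac{z}{1+z}-Q\right].
\]
If $k\le1$, the sum of the two fractions in the bracket is at least $(k^2+z)/(1+z)\ge k^2$. If $k\ge1$, the first fraction is at least $1/(1+z)$, so the sum is at least $1$. In both cases $\Phi\ge0$. This proves \eqref{keyd}.

Finally, let $w=F_\alpha^2/f_\alpha$, so that $w'/w=\eta_\alpha+2\rho_\alpha$. Then \eqref{keyd} says that $(w\Delta)'\ge cF_\alpha\,(J(\alpha)-J(a))$. By Lemma \ref{exp}, $w\Delta\to0$ as $t\to0$. Integration gives \eqref{keyi}.
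\end{proof}

\section{Results}

In this section and the next, $\beta,\lambda>0$ are common to all components, and the random variables within each sample are independent.

\subsection{Results for the largest order statistic with vector majorized components}
The first theorem shows that the conclusion of \eqref{DG} cannot be raised to the reversed hazard rate order for even one nontrivial majorized pair.

\begin{theorem}\label{never}
Let $X_i\sim GM(\alpha_i,\beta,\lambda)$ and $Y_i\sim GM(\alpha_i^*,\beta,\lambda)$, $i=1,\ldots,n$. If $X_{n:n}\le_{rh}Y_{n:n}$, then
\begin{equation}\label{nec}
\sum_{i=1}^nJ(\alpha_i)\ge\sum_{i=1}^nJ(\alpha_i^*)\qquad\text{and}\qquad
\prod_{i=1}^n(\lambda+\alpha_i)\ge\prod_{i=1}^n(\lambda+\alpha_i^*).
\end{equation}
In particular, if $\underline\alpha\prec\underline\alpha^*$ and the vectors are not permutations of each other, then neither $X_{n:n}\le_{rh}Y_{n:n}$ nor $Y_{n:n}\le_{rh}X_{n:n}$ holds.
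\end{theorem}

\begin{proof}
The order means that $\sum\rho_{\alpha_i}\le\sum\rho_{\alpha_i^*}$. Letting $t\to0$ and using Lemma \ref{exp} gives the first inequality. The order also implies $\prod F_{\alpha_i}\ge\prod F_{\alpha_i^*}$. Since $F_a(t)\sim(\lambda+a)t$ as $t\to0$, the second inequality follows.

Both $J(a)$ and $-\log(\lambda+a)$ are strictly convex in $a$. By Lemma \ref{maj}, a nontrivial majorized pair violates the first inequality in \eqref{nec}. With the two samples interchanged, it violates the second.
\end{proof}

The order can be recovered by majorizing the values of $J$ instead of the parameters. Majorization of transformed vectors is studied in general by Bashkar et al.~\cite{BTDB}.

\begin{theorem}\label{two}
Let $X_i\sim GM(\alpha_i,\beta,\lambda)$ and $Y_i\sim GM(\alpha_i^*,\beta,\lambda)$, $i=1,\ldots,n$. Suppose that, for each $i$, $(\lambda+\alpha_i)^2>\beta\lambda$ and $(\alpha_i,\beta,\lambda)$ is not exceptional. Then
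\[
\big(J(\alpha_1),\ldots,J(\alpha_n)\big)\prec^w\big(J(\alpha_1^*),\ldots,J(\alpha_n^*)\big)\ \Rightarrow\ X_{n:n}\le_{rh}Y_{n:n}.
\]
If $n=2$ and also $(\lambda+\alpha_i^*)^2\ge\beta\lambda$ for $i=1,2$, the converse holds. All these restrictions on the $\alpha_i$ and $\alpha_i^*$ are automatic when $\lambda\ge3\beta$.
\end{theorem}

\begin{proof}
Fix $t>0$ and define
\[
\varphi(y)=\max_{1\le i\le n}\big\{\rho_{\alpha_i}(t)+C_{\alpha_i}(t)(J(\alpha_i)-y)\big\}.
\]
This function is decreasing and convex, and $\varphi(J(\alpha_i))\ge\rho_{\alpha_i}(t)$. By \eqref{keyi}, $\varphi(J(a))\le\rho_a(t)$ for every $a>0$. Lemma \ref{maj} now gives
\[
\sum\rho_{\alpha_i}(t)\le\sum\varphi(J(\alpha_i))\le\sum\varphi(J(\alpha_i^*))\le\sum\rho_{\alpha_i^*}(t).
\]

Conversely, the order forces $\min\alpha_i^*\le\min\alpha_i$, by \eqref{tail}. The function $J$ is increasing where $(\lambda+a)^2\ge\lambda$, so $\min J(\alpha_i^*)\le\min J(\alpha_i)$. For $n=2$, this and the first inequality of \eqref{nec} are the weak supermajorization. The last assertion follows from Lemma \ref{region}.
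\end{proof}

\subsection{Results for a homogeneous and a heterogeneous system}
When the first sample is homogeneous we obtain a characterization for every $n$, and it extends to the likelihood ratio order.

\begin{theorem}\label{main}
Let $X_i\sim GM(\alpha,\beta,\lambda)$ and $Y_i\sim GM(\alpha_i^*,\beta,\lambda)$, $i=1,\ldots,n$, where not all $\alpha_i^*$ equal $\alpha$. Consider the statements
\begin{enumerate}[(i)]
\item $X_{n:n}\le_{lr}Y_{n:n}$;
\item $X_{n:n}\le_{rh}Y_{n:n}$;
\item inequality \eqref{thr} holds.
\end{enumerate}
Then (i)$\Rightarrow$(ii)$\Rightarrow$(iii). If $(\alpha,\beta,\lambda)$ is not exceptional, the three statements are equivalent. In particular they are equivalent if $\lambda\le\beta$, if $\lambda\ge3\beta$, or if $\alpha\ge\beta/2$.
\end{theorem}

\begin{proof}
We have $J(a)\ge2\sqrt\lambda$, with equality only if $\lambda+a=\sqrt\lambda$. The right side of \eqref{thr} is the larger root of $y+\lambda/y=\bar J$. Hence \eqref{thr} says that $\mu^2\ge\lambda$ and $J(\alpha)\ge\bar J$. If $\mu^2=\lambda$, the second of these inequalities would force every $\alpha_i^*$ to equal $\alpha$. So (iii) is equivalent to
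\begin{equation}\label{thr2}
\mu^2>\lambda\qquad\text{and}\qquad J(\alpha)\ge\bar J .
\end{equation}

The implication (i)$\Rightarrow$(ii) is standard. Assume (ii), and let $L$ be the mean of the numbers $\log(\lambda+\alpha_i^*)$. Theorem \ref{never} gives $J(\alpha)\ge\bar J$ and $L\le\log\mu$. The strictly convex function $u\mapsto e^u+\lambda e^{-u}$ lies above its tangent at $\log\mu$, so
\[
\bar J>J(\alpha)+(\mu-\lambda/\mu)(L-\log\mu).
\]
The last product must therefore be negative. Hence $\mu^2>\lambda$, and (iii) holds.

Now assume \eqref{thr2}, and suppose that the triple is not exceptional. Put $\bar\rho=\frac1n\sum\rho_{\alpha_i^*}$ and $W=\bar\rho-\rho_\alpha$. Averaging \eqref{keyd} and \eqref{keyi} over $a=\alpha_1^*,\ldots,\alpha_n^*$ gives
\begin{equation}\label{W}
W'+(\eta_\alpha+2\rho_\alpha)W\ge0\qquad\text{and}\qquad W\ge0 .
\end{equation}
The density of $Y_{n:n}$ divided by that of $X_{n:n}$ is
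\[
\ell=\frac{\bar\rho\,\prod_iF_{\alpha_i^*}}{\rho_\alpha F_\alpha^n}.
\]
By \eqref{ric}, $(\log\ell)'=nW+\bar\rho'/\bar\rho+\eta_\alpha+\rho_\alpha$ and $\bar\rho'=W'-(\eta_\alpha+\rho_\alpha)\rho_\alpha$. Therefore
\[
\bar\rho\,(\log\ell)'=\big[W'+(\eta_\alpha+2\rho_\alpha)W\big]+W\,(n\bar\rho-\rho_\alpha).
\]
Both terms are nonnegative by \eqref{W}, which proves (i). The final assertion follows from Lemma \ref{region}.
\end{proof}

For comparison we determine the threshold for the other two orders. It needs no exceptional set, and it is a consequence of the exponential theorem of Khaledi and Kochar.

\begin{theorem}\label{hr}
Let $X_i\sim GM(\alpha,\beta,\lambda)$ and $Y_i\sim GM(\alpha_i^*,\beta,\lambda)$, $i=1,\ldots,n$. Then
\[
X_{n:n}\le_{hr}Y_{n:n}\iff X_{n:n}\le_{st}Y_{n:n}\iff(\lambda+\alpha)^n\ge\prod_{i=1}^n(\lambda+\alpha_i^*).
\]
\end{theorem}

\begin{proof}
The first statement implies the second. The second implies the third, as in Theorem \ref{never}. Assume the third.

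By \cite{KK}, the maximum of independent exponential variables with rates $\theta_1,\ldots,\theta_n$ dominates, in the hazard rate order, the maximum of $n$ independent exponential variables with common rate $(\prod\theta_i)^{1/n}$. The latter maximum has a log-concave density, hence an increasing hazard rate. The comparison therefore persists for any larger common rate.

Put $\varepsilon_i=(\alpha_i^*-\alpha)/\mu$. For $0\le\zeta\le\mu/\alpha$ all the numbers $1+\zeta\varepsilon_i$ are positive. The function $\sum\log(1+\zeta\varepsilon_i)$ is concave, zero at $\zeta=0$ and nonpositive at $\zeta=1$. So it is nonpositive on $I=[1,\mu/\alpha]$. By the result just quoted, for $\zeta\in I$ the ratio
\[
S(h,\zeta)=\frac{1-\prod_i\big(1-e^{-h(1+\zeta\varepsilon_i)}\big)}{1-(1-e^{-h})^n}
\]
is increasing in $h>0$ and is at least $1$.

For fixed $h$, the function $p(\zeta)=\sum\log(1-e^{-h(1+\zeta\varepsilon_i)})$ is concave, and $S(h,1)\ge1$ says that $p(1)\le p(0)$. Hence $p$ decreases on $I$, and $S$ is also increasing in $\zeta\in I$.

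The survival function of $Y_{n:n}$ divided by that of $X_{n:n}$ is $S(h(t),\zeta(t))$, where $h(t)=\lambda\log(1+t)+\alpha t$ and $\zeta(t)=\mu t/h(t)\in I$. Both arguments increase with $t$, so the ratio increases.
\end{proof}

\begin{example}
Let $n=2$, $\beta=0.1$, $\lambda=5\times10^{-4}$ and $\underline\alpha^*=(2\times10^{-5},\,4\times10^{-5})$. Then \eqref{DG} gives the usual stochastic order for $\alpha\ge3\times10^{-5}$. By Theorem \ref{hr}, the exact threshold for that order and for the hazard rate order is approximately $2.99\times10^{-5}$. Since $\lambda\le\beta$, Theorem \ref{main} applies to every $\alpha$. The exact threshold for the reversed hazard rate and likelihood ratio orders is approximately $0.0939$, which is more than three thousand times larger. With $\lambda=0$ it would be $3\times10^{-5}$.
\end{example}

\section{Exceptional parameters}

We now show that no point can be removed from the exceptional set in Theorem \ref{main}. Samples with a single outlier suffice.

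\begin{theorem}\label{fail}
Let $(\alpha,\beta,\lambda)$ be exceptional, and let $X_i\sim GM(\alpha,\beta,\lambda)$, $i=1,\ldots,n$. For every sufficiently large $n$, each of the following occurs for some sample $Y_i\sim GM(\alpha_i^*,\beta,\lambda)$ with $0<\alpha_1^*<\alpha_2^*=\cdots=\alpha_n^*$:
\begin{enumerate}[(a)]
\item inequality \eqref{thr} holds strictly, but $X_{n:n}\le_{rh}Y_{n:n}$ fails;
\item $X_{n:n}\le_{rh}Y_{n:n}$ holds, but $X_{n:n}\le_{lr}Y_{n:n}$ fails.
\end{enumerate}
\end{theorem}

\begin{proof}
By Lemma \ref{region}, $\lambda>1$. Hence $\mu^2>\lambda$ and $J'\ge1-1/\lambda>0$ on $[0,\infty)$. For $a\ge0$ define
\[
R(a)=K(a)-K(\alpha)-\gamma\big(J(a)-J(\alpha)\big),\qquad
\gamma=\frac{K'(\alpha)}{J'(\alpha)}=\frac{2\mu^4-8\lambda\mu+6\lambda^2}{\mu(\mu^2-\lambda)} .
\]
As a function of $m=\lambda+a$, the product $m^2R(a)$ is a monic quartic with a double root at $\mu$. Its cubic coefficient is $-\gamma$ and its constant term is $-3\lambda^2$. Thus
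\[
m^2R(a)=(m-\mu)^2\Big(m^2+(2\mu-\gamma)m-\frac{3\lambda^2}{\mu^2}\Big).
\]
Putting $m=\lambda$ gives
\[
R(0)=\frac{\alpha^2\big[\mu^2(\mu^2-2\mu+5)-\lambda(\mu^2+6\mu-3)\big]}{\mu^2(\mu^2-\lambda)},
\]
which is negative by \eqref{exc}.

Fix $a\in(0,\alpha)$ with $R(a)<0$. For $n\ge2$ define $b=b_n>\alpha$ by
\[
J(a)+(n-1)J(b)=nJ(\alpha).
\]
Then $b_n-\alpha=O(1/n)$, so $R(b_n)=O(1/n^2)$. Hence $R(a)+(n-1)R(b_n)<0$ for all large $n$. Fix such an $n$, and for $0<\tau\le1$ take $\underline\alpha^*=(\tau a,\tau b,\ldots,\tau b)$. The reversed hazard rate of $Y_{n:n}$ minus that of $X_{n:n}$ is
\[
V(\tau,t)=\rho_{\tau a}(t)+(n-1)\rho_{\tau b}(t)-n\rho_\alpha(t).
\]
By Lemma \ref{exp}, $V$ is continuous on $(0,1]\times[0,\infty)$, and
\[
V(1,t)=\frac{R(a)+(n-1)R(b)}{12}\,t+O(t^2)
\]
is negative for small $t>0$. By Lemma \ref{diff}(b), $V$ is decreasing in $\tau$ and is nonnegative when $\tau\le\alpha/b$. So the set of $\tau$ for which $X_{n:n}\le_{rh}Y_{n:n}$ is an interval $(0,\tau_0]$ with $0<\tau_0<1$. For $\tau<1$ we have $\bar J<J(\alpha)$, so \eqref{thr} is strict. Any $\tau\in(\tau_0,1)$ therefore gives (a).

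We claim that $\tau=\tau_0$ gives (b). First, $V(\tau_0,0)=\frac n2(J(\alpha)-\bar J)>0$. Next, by \eqref{tail} there is a $T$ such that
\[
V(\tau,t)\ge\rho_a(t)-n\rho_\alpha(t)>0\qquad\text{for all }t\ge T\text{ and }0<\tau\le1 .
\]
If $V(\tau_0,\cdot)$ were positive on $[0,T]$, then by compactness the order would hold for some $\tau>\tau_0$. Hence $V(\tau_0,t_0)=0$ for some $t_0>0$.

At $\tau=\tau_0$, let $F,G$ be the distribution functions of $X_{n:n},Y_{n:n}$, let $f,g$ be their densities, and put $\ell=g/f$. The reversed hazard rates agree at $t_0$, so
\[
\int_0^{t_0}\big(\ell(t_0)-\ell(u)\big)f(u)\,du=\ell(t_0)F(t_0)-G(t_0)=0 .
\]
If $\ell$ were increasing, it would be constant on $(0,t_0]$. Then $V(\tau_0,\cdot)$ would vanish on that interval, contradicting $V(\tau_0,0)>0$. So the likelihood ratio order fails.
\end{proof}

For some exceptional parameters two components are enough.

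\begin{example}
Let $\beta=0.625$, $\lambda=0.864$, $\alpha=0.136$ and $\underline\alpha^*=(0.036,\,0.216)$. Then $\mu=1$ and $\beta\lambda=0.54$. We have $J(\alpha)=1.54$, $J(\alpha_1^*)=1.5$ and $J(\alpha_2^*)=1.58$, so \eqref{thr} holds with equality.

In the original units, the coefficient in Lemma \ref{exp} is $K(a)=m^2+8\beta^2\lambda/m-3\beta^2\lambda^2/m^2$. Its exact values are $K(\alpha)=2.8252$, $K(\alpha_1^*)=2.73$ and $K(\alpha_2^*)=2.9164$. The reversed hazard rates of the two systems therefore satisfy
\[
\tilde r_{Y_{2:2}}(x)-\tilde r_{X_{2:2}}(x)=-\frac{x}{3000}+O(x^2),
\]
and $X_{2:2}\le_{rh}Y_{2:2}$ fails. Scaling $\underline\alpha^*$ by $\tau$, as in the proof above, gives both (a) and (b) with $n=2$.
\end{example}

Theorems \ref{main} and \ref{fail} and Lemma \ref{region} together give the following.

\begin{corollary}
Fix $\beta,\lambda>0$, and let $X_i\sim GM(\alpha,\beta,\lambda)$ and $Y_i\sim GM(\alpha_i^*,\beta,\lambda)$. The equivalence
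\[
X_{n:n}\le_{rh}Y_{n:n}\iff X_{n:n}\le_{lr}Y_{n:n}
\]
holds for all $n$, $\alpha$ and $\underline\alpha^*$ if and only if $\lambda\le\beta$ or $\lambda\ge3\beta$.
\end{corollary}

\section{Conclusion}

For independent Gompertz--Makeham components with common $\beta$ and $\lambda>0$, nontrivial majorization of the initial mortalities always orders the parallel systems stochastically, and never in reversed hazard rate. When the smaller system is homogeneous, the usual stochastic and hazard rate orders are decided by the geometric mean of the numbers $\lambda+\alpha_i^*$. The reversed hazard rate and likelihood ratio orders are decided by \eqref{thr}, for all $n$ and all heterogeneous samples, exactly when the homogeneous parameters lie outside the region \eqref{exc}. Inside that region \eqref{thr} remains necessary, but we have not found closed forms for the two exact thresholds.

\end{document}
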